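# Evaluating LLM-Contaminated Crowdsourcing Data with Optimal Manipulation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowd workers can pass their labeling questions to a large language model (LLM), or blend its answers with their own. Zhang, Pang, Zhu and Liu (2025) proved that correlated agreement, conditioned on one LLM label, is approximately information monotone if that label nearly blocks the correlations of the workers' LLM answers. Their experiments reject this hypothesis, even when everyone uses the same model.

We remove the hypothesis for a requester who can sample the workers' model. If the requester draws $k$ labels per question and each worker draws $r$, our mechanism limits the gain from any strategy to $O(r/k^2)$ while penalizing low effort. It needs no knowledge of the prior. For any fixed number of answer options, at least three, this rate is optimal among all mechanisms. We also determine the optimal rate for bounded scores, and obtain exact monotonicity on nondegenerate instances. In the original one-label setting, we reduce the dependence on the number of options from cubic to quadratic, which is again optimal.

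## 1 Introduction

Human annotations are collected because they contain something that models do not. A requester without ground truth usually checks them by comparing workers with one another. LLMs undermine this check, since workers who consult the same model agree without doing the work.

Zhang et al. [1] address this with the *conditioned correlated agreement (CA) mechanism*, which rewards agreement beyond what the requester's own LLM label $Z$ explains. They assume that, given $Z$, the workers' LLM answers are nearly independent of the truth and of each other, with errors $\epsilon_i,\epsilon_j,\epsilon$. For questions with $C$ options, their main theorem bounds the gain from manipulation by
$$\hat\epsilon=(\epsilon+\epsilon_i+\epsilon_j)C^2+(\epsilon_i+\epsilon_j)C^3 .$$
Their data contradict these assumptions. There is a structural reason to expect this: samples of an LLM are independent given its *answer distribution*, and one label does not reveal that distribution.

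*How well can the requester do with $k$ labels per question and no such assumptions?* We answer this question up to constants depending on $C$.

* **Upper bound.** If workers draw $r$ labels from the requester's LLM, a prior-free mechanism with polynomially many questions (for fixed $C$) has error $O(r/k^2)$. The LLM may be arbitrarily correlated with the truth. Thus the requester needs only about the square root of a worker's number of queries (Theorem 4.1).
* **Lower bound.** For $C\ge3$, every mechanism that imposes a constant penalty on shirking has error $\Omega(r/k^2)$. With bounded scores and $m$ questions, the optimal error is $\Theta\big(r/(k\min\{k,\log m\})\big)$ (Theorem 4.4). Conditioned CA with the same $k$ labels has error $\Omega(k^{-1/2})$ (Proposition 4.5).
* **Exactness.** On each nondegenerate instance, the error is zero once $k$ and $m$ are large enough (Proposition 4.6).
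* **The original setting.** Under the hypotheses of [1], the cubic term of $\hat\epsilon$ can be deleted, and no mechanism improves the order of the remaining term (Theorem 4.7).

Our mechanism conditions on a signal that nobody observes. This *virtual signal* locates the LLM's answer distribution about as well as $k^2$ labels would. Its likelihoods are polynomials of degree at most $k$, so $k$ labels suffice to reproduce it in expectation.

## 2 Related Work

The closest work is [1], which builds on the CA mechanism of Shnayder et al. [2]. Scoring by mutual information, and conditioning to discount cheap information, are due to Kong and Schoenebeck [3, 4]. Gao et al. [5] showed how cheap signals defeat peer prediction. Zheng et al. [6] study the limits of multi-task mechanisms without such signals.

Yu and Zhang [7] recently proposed a penalty for resembling the requester's cheap samples. Their guarantees cover copying a single source and, approximately and under a contraction assumption, lazy strategies. For arbitrary strategies, their Theorem 4.3 requires mutually independent sources, so the LLM must be independent of the human signal. We allow arbitrary strategies and arbitrary human–LLM dependence together.

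Several of our tools come from other fields. The pinning lemma [8, 9] shows that conditioning on samples reduces dependence, at rate $1/k$ in mutual information. Tian et al. [10] and Vinayak et al. [11] showed that a population of $m$ coin biases can be learned from $k$ tosses each to Wasserstein distance $1/k$ or $1/\sqrt{k\log m}$, depending on the regime. Their use of polynomial estimators and moment matching inspired our approach.

Our kernel is of Jackson type [12], and is a tapered form of the output distribution of quantum amplitude estimation [13]. Lemma D.2 is a variant of [11, Lemma 4.4], proved through the known spectrum of the Bernstein–Durrmeyer operator [14]. Lemma D.5 follows the Chebyshev construction of Wu and Yang [15]. We measure the human contribution by the intrinsic information of Maurer and Wolf [16].

## 3 Model

We use the model of [1], extended to repeated LLM queries. Agents $i$ and $j$ answer $m$ i.i.d. questions with options in $\Sigma$, where $C=|\Sigma|\ge2$. Logarithms are natural, and $\mathcal L(\cdot)$ denotes a law.

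**Signals** A question has a ground truth $Y\in\Sigma$. With effort, the agents obtain $X_i,X_j\in\Sigma$. They also hold cheap signals $Z_i,Z_j\in\Sigma^r$. Let $P$ be the answer distribution of the principal's LLM on the question, a random probability vector on $\Sigma$. Given $Y$, the three objects $X_i$, $X_j$ and $(Z_i,Z_j,P)$ are independent. An *instance* is any joint law with this property.

**Strategies** On each question, agent $i$ reports $\hat X_i=\theta_i(X_i,Z_i)$, using fresh private randomness. Truth-telling is denoted by $\tau$. A *no-effort* strategy $\mu_i$ ignores $X_i$. A *lazy-reporting* strategy is a mixture $\nu_i=\alpha_i\tau+(1-\alpha_i)\mu_i$ with $\alpha_i<1$.

**Principal Information** The principal sees the reports and a tuple $Z\in\Sigma^k$ of fresh independent draws from $P$. She does not see $P$. The setting of [1] is the case $k=r=1$, with $P$ the point mass at $Z$.

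An instance is a **shared-LLM instance** if, given $(Y,P)$, the signals $Z_i$ and $Z_j$ are independent with law $P^{\otimes r}$. This describes the same-model experiments of [1], and places no restriction on the law of $(Y,P)$. For a general instance, define the *mismatch*
$$\kappa=\inf_{K_i,K_j}\mathbb E\,\mathrm{KL}\Big(\mathcal L(Z_i,Z_j\mid Y,P)\,\Big\|\,K_i(P^{\otimes r})\otimes K_j(P^{\otimes r})\Big),$$
where $K_i,K_j$ range over Markov kernels on $\Sigma^r$. Shared-LLM instances have $\kappa=0$.

### 3.1 Objectives and Problem Statement

Let $S_i(\theta_i,\theta_j)$ be the expected score of agent $i$. The **error** of a mechanism on an instance is the supremum of $S_i(\theta_i,\theta_j)-S_i(\tau,\tau)$ over all profiles and both agents.

**Definition 3.1** (following [1]). A mechanism is *$\varepsilon$-information monotone* on an instance if its error is at most $\varepsilon$ and, for either agent,

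* $S_i(\nu_i,\nu_j)<S_i(\tau,\tau)$ whenever $\nu_i$ is lazy and $\nu_j$ is lazy or truthful;
* $S_i(\mu_i,\theta_j)<S_i(\tau,\tau)$ whenever $\mu_i$ is no-effort and $\theta_j$ is arbitrary.

Shrinking all scores shrinks the error, so a lower bound needs a scale. We use the **margin**, the smallest loss from shirking on half of the questions. It is the infimum of
$$S_i(\tau,\tau)-S_i(\tfrac12\tau+\tfrac12\mu_i,\tau)$$
over both agents and all no-effort $\mu_i$.

Finally, we measure what humans share beyond the LLM by the intrinsic information
$$I^\downarrow=\inf_V I(X_i;X_j\mid V),$$
where $V$ ranges over finite-valued randomized functions of $P$. For homogeneous agents, $I^\downarrow>0$ unless $P$ determines the human answer distribution $\mathcal L(X_i\mid Y)$ (Appendix B).

## 4 Our Method

Fix integers $N\ge3$ and $n$ with $2N\le n\le k/C$. The *virtual conditioning mechanism* has two steps.

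**Build the virtual signal.** Put
$$A(x)=\sqrt{\tfrac{8}{3N}}\sum_{t=1}^{N-1}\sin^2(\pi t/N)\,e^{2\mathrm i tx},\qquad x_l=\frac{\pi l}{N+1}\quad(0\le l\le N),$$
and define functions on $[0,1]$ by
$$\phi_l(\sin^2x)=\frac{|A(x_l-x)|^2+|A(x_l+x)|^2}{2(N+1)} .$$
These are nonnegative polynomials of degree at most $N$ that sum to one (Lemma D.1). The virtual signal $W\in\{0,\dots,N\}^\Sigma$ is generated from $P$ alone, with
$$\Pr(W=w\mid P)=\prod_{\sigma\in\Sigma}\phi_{w_\sigma}(P_\sigma).$$

Lemma D.2 supplies real-valued functions $\hat\phi_l$ with $\mathbb E\,\hat\phi_l(\mathrm{Bin}(n,p))=\phi_l(p)$. On question $q$, the principal assigns a separate block of $n$ labels to each $\sigma\in\Sigma$, and counts the occurrences $b_{q,\sigma}$ of $\sigma$ in its block. The signed weight
$$\omega_q(w)=\prod_\sigma\hat\phi_{w_\sigma}(b_{q,\sigma})$$
is then an unbiased estimate of $\Pr(W=w\mid P)$.

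**Compute the score.** Consider real tables indexed by $(w,x,x')$, where $x,x'\in\Sigma$. They have $D=(N+1)^CC^2$ cells. Let $G:\mathbb R^D\to[-\frac12,\ln C+\frac12]$ be the smoothed conditional mutual information defined in Appendix C. Let $\mathbf e_q(w)$ be the indicator table of the cell $(w,\hat X_{i,q},\hat X_{j,q})$. Both agents receive the same score, in one of two versions:
$$\text{bounded score:}\qquad G\Big(\frac1m\sum_q\sum_w\omega_q(w)\,\mathbf e_q(w)\Big),$$
$$\text{unrestricted score:}\qquad\sum_{w_1,\dots,w_m}\Big(\prod_q\omega_q(w_q)\Big)\,G\Big(\frac1m\sum_q\mathbf e_q(w_q)\Big).$$
Neither version uses the prior, $r$ or $\kappa$. We write $S$ for the common expected score.

### 4.1 Theoretical Insights

#### 4.1.1 Conditions for $\varepsilon$-Information Monotonicity

**Theorem 4.1.** *Suppose $m\ge n^{14C}$ for the unrestricted score, or $m\ge n^{14C}e^{4CN^2/n}$ for the bounded score. On any instance, let*
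$$\varepsilon=2\kappa+\frac{84\,rC}{N^2}.$$

1. *The error is at most $\varepsilon$.*
2. *For lazy or truthful strategies with effort probabilities $\alpha_i,\alpha_j\in[0,1]$,*
$$S(\tau,\tau)-S(\nu_i,\nu_j)\ge(1-\alpha_i\alpha_j)(I^\downarrow-\varepsilon).$$
3. *If one agent uses a no-effort strategy, the expected score is at most $S(\tau,\tau)-(I^\downarrow-\varepsilon)$, whatever the other does.*

*In particular, the mechanism is $\varepsilon$-information monotone whenever $I^\downarrow>\varepsilon$.*

The proof is in Appendix D.1. Given $W$, each further LLM label carries only $O(C/N^2)$ nats about the other signals. This limits what the agents can add to their mutual information by using such labels.

**Corollary 4.2.** *Let $k\ge6C$. On shared-LLM instances, Theorem 4.1 holds with*
$$\varepsilon\le\frac{600\,rC^3}{k^2}\quad\text{(unrestricted score, } m\ge k^{14C}),$$
$$\varepsilon=O\Big(\frac{rC^3}{k\min\{k,\ln m\}}\Big)\quad\text{(bounded score, } m\ge k^{28C}).$$

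To see this, take $n=\lfloor k/C\rfloor$. Use $N=\lfloor n/2\rfloor\ge 3k/(8C)$ in the first case, and $N=\lfloor\min\{n/2,\sqrt{n\ln m/(8C)}\}\rfloor$ in the second.

*Remark 4.3.* Suppose there are $s$ LLMs, each sampled $k$ times by the principal and $r$ times by each agent. Let $P$ be the tuple of their answer distributions, and build one virtual signal per model. The divergences in Lemma D.1 add. The same proof therefore applies, with $sC$ replacing $C$ in $\varepsilon$ and in the condition on $m$.

#### 4.1.2 Necessity of the Error

Let $\mathcal H$ be the class of shared-LLM instances with $I^\downarrow\ge1/25$. Our lower bounds allow the mechanism to know the sign pattern $T_\Delta$ that [1] takes as given (Appendix B).

**Theorem 4.4.** *Let $C\ge3$ and $k,r,m\ge1$. Suppose a mechanism has error at most $\varepsilon$ and margin at least $\gamma>0$ throughout $\mathcal H$. Then*
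$$\varepsilon\ge\frac{\gamma}{\lceil31k^2/r\rceil}.$$
*If its scores lie in an interval of length $R$, then also*
$$\varepsilon\ge\frac{\gamma}{2\lceil31kd/r\rceil},\qquad d=\min\{k,\lceil\log_2(2Rm/\gamma)\rceil\}.$$

Our mechanism has margin at least $1/100$ on $\mathcal H$ once $\varepsilon\le1/50$. In that range, both rates of Corollary 4.2 are optimal for each fixed $C\ge3$, with no logarithmic gap.

The proof, in Appendix D.2, constructs a chain of instances. In each one, an agent who consults the LLM looks exactly like an honest agent in the next. In the last one, an agent who shirks looks like an honest agent in the first. The gains along the chain must therefore add up to the cost of shirking.

Giving the extra labels to conditioned CA does not achieve these rates.

**Proposition 4.5.** *For $C\ge3$, the CA mechanism conditioned on all $k$ labels, with $T_\Delta$ known, has error at least $1/(64\sqrt k)$ on some instance in $\mathcal H$.*

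#### 4.1.3 Conditions for Exact Information Monotonicity

The hard instances of Theorem 4.4 change with $k$. On a fixed instance, the error can vanish. Call a strategy a *relabeling* if it applies a fixed permutation to the high-effort signal.

**Proposition 4.6.** *Fix a shared-LLM instance in which $P$ has full support almost surely. Suppose that, with positive probability, the matrix $\Pr(X_i,X_j\mid P)$ has pairwise linearly independent rows and pairwise linearly independent columns.*

*Then there is $N_0$ such that, for all parameters as in Theorem 4.1 with $N\ge N_0$, the mechanism is $0$-information monotone. Only pairs of relabelings tie with truth-telling.*

The proof is in Appendix D.3.

#### 4.1.4 The Optimal Error with a Single Label

We now return to $k=r=1$. The assumptions of [1] are the entrywise bounds
$$\begin{aligned}|\Pr(Z_a,Y\mid Z)-\Pr(Z_a\mid Z)\Pr(Y\mid Z)|&\le\epsilon_a\qquad(a=i,j),\\|\Pr(Z_i,Z_j\mid Y,Z)-\Pr(Z_i\mid Y,Z)\Pr(Z_j\mid Y,Z)|&\le\epsilon.\end{aligned}\tag{A}$$

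**Theorem 4.7.** *Let $\bar\epsilon=C^2(\epsilon+\epsilon_i+\epsilon_j)$, and write $I_{\rm TVD}=I_{\rm TVD}(X_i;X_j\mid Z)$.*

1. *Under (A), conditioned CA with known $T_\Delta$ has error at most $\bar\epsilon$ and margin at least $(I_{\rm TVD}-\bar\epsilon)/4$. It is $\bar\epsilon$-information monotone whenever $I_{\rm TVD}>\bar\epsilon$.*
2. *Consider the instances satisfying (A) and $I_{\rm TVD}\ge1/12$. Any mechanism with margin at least $\gamma>0$ on all of them has worst-case error at least $\frac\gamma4\min\{1,\bar\epsilon/27\}$ on them, even if it knows $T_\Delta$.*

Part 1 strengthens the main theorem of [1] under its own hypotheses. Part 2 covers all mechanisms, whereas the necessity result of [1] concerns conditioned CA alone. Both parts are proved in Appendix D.4.

## 5 Conclusion

A requester who can sample the workers' LLM does not need her labels to block its correlations. With $k$ labels per question, the optimal manipulation error has order $r/k^2$, and it is attained by conditioning on a virtual signal. The optimal dependence on $C$ and the smallest sufficient number of questions remain open.

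## Appendix A. Limitations

These results are information-theoretic, and we report no experiments. Our requirement on $m$ is exponential in $C$ and far beyond practical dataset sizes. The unrestricted score has exponentially many terms and can have very large variance. Optimality refers to labels per question, rather than to the total number of queries.

Theorem 4.4 uses heterogeneous agents and three values of $Y$. As in [1], strategies act on each question separately. An LLM that the principal cannot sample is covered only through $\kappa$.

## Appendix B. Preliminary

**Conditioned CA.** Let
$$\Delta_{x,x',z}=\Pr(X_i=x,X_j=x'\mid z)-\Pr(X_i=x\mid z)\Pr(X_j=x'\mid z).$$
Put $T_\Delta=\mathbf 1[\Delta>0]$, with value zero at impossible $z$, and $I_{\rm TVD}(X_i;X_j\mid Z)=\mathbb E\sum_{x,x'}|\Delta_{x,x',Z}|$.

If $\hat\Delta$ is the corresponding tensor for the reports, the expected score analyzed in [1] is $\mathbb E\sum_{x,x'}\hat\Delta_{x,x',Z}\,T_\Delta(x,x',Z)$. The joint law contributes the *bonus*, and the product law contributes the *penalty*. The entries of $\Delta_{\cdot,\cdot,z}$ sum to zero, so the truthful score is $\frac12I_{\rm TVD}$. This factor is omitted in [1], and our statements account for it.

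**Divergences.** The Rényi divergence $D_2(F\|Q)=\ln\sum F^2/Q$ dominates KL, is additive over products, and satisfies data processing. For distributions $E,F,Q$, Jensen's inequality applied to $\mathbb E_E\ln\frac{F^2}{EQ}$ gives
$$\mathrm{KL}(E\|Q)\le2\,\mathrm{KL}(E\|F)+D_2(F\|Q).\tag{1}$$
We also use that mutual information is the minimum KL divergence from the joint law to a product law.

**Two bounds on $I^\downarrow$.** Suppose both agents have answer distribution $h(Y)$. Their agreement probability exceeds that under the conditional product law given $V$ by
$$\mathbb E\|h-\mathbb E[h\mid V]\|^2\ge\mathbb E\|h-\mathbb E[h\mid P]\|^2.$$
By Pinsker's inequality, $I^\downarrow$ is at least twice the square of the right side.

Next, suppose that $(X_i,X_j)=(1,0)$ never occurs. For any value $P_0$ of $P$,
$$I^\downarrow\ge u:=\Pr(X_i=1,P=P_0)\Pr(X_j=0,P=P_0).\tag{2}$$
Indeed, the conditional product law gives $(1,0)$ probability at least
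$$u\sum_v\frac{\Pr(V=v\mid P_0)^2}{\Pr(V=v)}\ge u,$$
by Cauchy–Schwarz. Data processing then gives $I(X_i;X_j\mid V)\ge-\ln(1-u)\ge u$.

## Appendix C. Details of the Virtual Conditioning Mechanism

Let $\lambda=N^{-4}$. Let $\psi(t)=t\ln t$ on $[\lambda/D,1]$, extended to $\mathbb R$ by its tangent lines at the endpoints. For $M\in\mathbb R^D$, put $M'=(1-\lambda)M+\lambda/D$ entrywise. With dots denoting summed indices, define
$$J(M)=\sum\psi(M'_{wxx'})+\sum\psi(M'_{w\cdot\cdot})-\sum\psi(M'_{wx\cdot})-\sum\psi(M'_{w\cdot x'}).$$
Let $\chi(0)=0$ and $\chi'(t)=\max\{0,1-\mathrm{dist}(t,[0,\ln C])\}$. Set $G=\chi\circ J$.

For a probability table $M$, let $I(M)$ be the mutual information of $x$ and $x'$ given $w$. For such a table, $G(M)=I(M')$. The function $G$ is invariant under separate permutations of $x$ and of $x'$.

## Appendix D. Proofs

### D.1 Sufficiency

*Proof of Theorem 4.1.* We use four lemmas, which are proved afterwards. All norms are Euclidean.

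**Lemma D.1.** *The $\phi_l$ are polynomials of degree at most $N$, nonnegative on $[0,1]$, with sum one. There are distributions $Q_w$ on $\Sigma$ such that $\mathbb E[D_2(P\|Q_W)\mid P]\le40C/N^2$.*

**Lemma D.2.** *There are functions $\hat\phi_l$ on $\{0,\dots,n\}$ such that $\mathbb E\,\hat\phi_l(\mathrm{Bin}(n,p))=\phi_l(p)$ for all $p$, and $\sum_l\hat\phi_l(b)^2\le(n+1)e^{2N^2/n}$ for all $b$.*

**Lemma D.3.** *On probability tables, $|G(M)-(1-\lambda)I(M)|\le2/N^2$. The function $G$ is convex on probability tables with a fixed $(w,x)$-marginal, and on those with a fixed $(w,x')$-marginal. On $\mathbb R^D$, its gradient is Lipschitz with constant $L_G=17D^2N^4$.*

**Lemma D.4.** *For a law $\rho$ on the ball of radius $B$ in $\mathbb R^D$, let*
$$\mathrm{bias}(\rho)=\mathbb E\,G\Big(\frac1m\sum_q\xi_q\Big)-G(\mathbb E\xi_1),$$
*where the $\xi_q$ are i.i.d. from $\rho$. For two such laws and $t\in[0,1]$,*
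$$|\mathrm{bias}((1-t)\rho+t\rho')-\mathrm{bias}(\rho)|\le6L_GB^2t/\sqrt m .$$

**Pass to the population table.** For a profile $\theta$, let $M_\theta=\mathcal L(W,\hat X_i,\hat X_j)$ and $g(\theta)=G(M_\theta)$. The table is affine in either agent's strategy, and that strategy does not affect the joint law of $W$ and the other report. By Lemma D.3, $g$ is convex in each strategy separately.

For both scores, $S(\theta)=\mathbb E\,G(\frac1m\sum_q\xi_q)$ with i.i.d. $\xi_q$ of mean $M_\theta$.

* For the bounded score, take $\xi_q=\sum_w\omega_q(w)\mathbf e_q(w)$. Lemma D.2 allows $B^2=(n+1)^Ce^{2CN^2/n}$.
* For the unrestricted score, condition on all reports and answer distributions. The weights are then independent across questions and unbiased. We may therefore take $\xi_q=\mathbf e_q(W_q)$ and $B=1$.

Since $n\ge2N\ge6$, we have $102N^6\le2n^{3C}$, $2C^4\le n^C$ and $(N+1)^2(n+1)\le n^3$. Hence
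$$102\,D^2N^6(n+1)^C\le n^{7C}.$$
In both cases, the hypothesis on $m$ gives $6L_GB^2/\sqrt m\le N^{-2}$.

Suppose that under $\theta$ the agents follow a profile $\theta^0$ with probabilities $\alpha_i$ and $\alpha_j$, respectively, and otherwise use arbitrary strategies. The law of $\xi_q$ is then a mixture with weight $\alpha_i\alpha_j$ on its law under $\theta^0$. By Lemma D.4,
$$S(\theta)-S(\theta^0)\le g(\theta)-g(\theta^0)+\frac{1-\alpha_i\alpha_j}{N^2}.\tag{3}$$
With $\alpha_i=\alpha_j=0$, this applies to any two profiles.

**Bound the information in the cheap signals.** Fix kernels $K_i,K_j$. Put $R_a=K_a(Q_W^{\otimes r})$ for $a=i,j$, and define
$$\Lambda_0=\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_i,Z_j\mid X_i,X_j,W)\,\|\,R_i\otimes R_j\big).$$
Given $(Y,P)$, the cheap signals are independent of $(X_i,X_j,W)$. Convexity of KL, followed by (1) and the properties of $D_2$, gives
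$$\begin{aligned}\Lambda_0&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_i,Z_j\mid Y,P)\,\|\,R_i\otimes R_j\big)\\&\le2\,\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_i,Z_j\mid Y,P)\,\|\,K_i(P^{\otimes r})\otimes K_j(P^{\otimes r})\big)+2r\,\mathbb E D_2(P\|Q_W).\end{aligned}$$
By Lemma D.1, the infimum of $\Lambda_0$ over the kernels is at most
$$\Lambda:=2\kappa+80rC/N^2.$$

Compare $\mathcal L(X_i,Z_i,X_j,Z_j\mid W)$ with the product $\mathcal L(X_i\mid W)\otimes R_i\otimes\mathcal L(X_j\mid W)\otimes R_j$. By the chain rule, the expected divergence is $I(X_i;X_j\mid W)+\Lambda_0$. Thus every profile satisfies
$$I(\hat X_i;\hat X_j\mid W)\le I(X_i,Z_i;X_j,Z_j\mid W)\le I(X_i;X_j\mid W)+\Lambda.\tag{4}$$
If $X_i$ is omitted from this comparison, the expected divergence is at most $\Lambda_0$, by convexity. So when agent $i$ uses a no-effort strategy,
$$I(\hat X_i;\hat X_j\mid W)\le I(Z_i;X_j,Z_j\mid W)\le\Lambda.\tag{5}$$
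The same holds for agent $j$.

**Combine the bounds.** By (4) and Lemma D.3, $g(\theta)-g(\tau,\tau)\le\Lambda+4/N^2$. By (3), the error is at most $\Lambda+5/N^2\le\varepsilon$. This proves part 1.

Let $g_0$ be the supremum of $g$ over profiles containing a no-effort strategy. By (5), $g_0\le\Lambda+2/N^2$. Since $W$ is a randomized function of $P$ and $I^\downarrow\le\ln C$,
$$g(\tau,\tau)\ge(1-\lambda)I^\downarrow-2/N^2\ge I^\downarrow-(C+2)/N^2.$$
Using $C+5\le4rC$, we get
$$g(\tau,\tau)-g_0-N^{-2}\ge I^\downarrow-\varepsilon.$$
Part 3 now follows from (3). For part 2, separate convexity gives
$$g(\nu_i,\nu_j)\le\alpha_i\alpha_j\,g(\tau,\tau)+(1-\alpha_i\alpha_j)g_0,$$
and we apply (3) with $\theta^0=(\tau,\tau)$. ∎

*Proof of Lemma D.1.* The expression defining $\phi_l$ is an even trigonometric polynomial in $2x$ of degree at most $N$. It is therefore a polynomial of degree at most $N$ in $\cos2x=1-2\sin^2x$. Nonnegativity is clear.

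For any sequence $(b_t)$ supported on $\{0,\dots,N\}$, the discrete Parseval identity reads
$$\frac1{N+1}\sum_l\Big|\sum_tb_te^{2\mathrm it(x_l\pm x)}\Big|^2=\sum_t|b_t|^2.$$
Since $\sum_{t=1}^{N-1}\sin^4(\pi t/N)=3N/8$ for $N\ge3$, we obtain $\sum_l\phi_l=1$.

The coefficients of $-4\sin^2y\,A(y)$ are the second differences of those of $A$, and are supported on $\{0,\dots,N\}$. The function $\sin^2(\pi t/N)\mathbf 1_{[0,N]}(t)$ has a $2\pi^2/N^2$-Lipschitz derivative, so its second differences are at most $2\pi^2/N^2$ in absolute value. With $h=\pi/N$, Parseval gives
$$\frac1{N+1}\sum_l\sin^4(x_l\pm x)\,|A(x_l\pm x)|^2\le\frac{N+1}{16}\cdot\frac8{3N}\cdot4h^4\le h^4.$$
Put $s_l=\sin x_l\ge0$ and $p=\sin^2x$. Subadditivity of $|\sin|$ gives $|\sqrt p-s_l|\le|\sin(x_l\pm x)|$. Hence
$$\sum_l\phi_l(p)(\sqrt p-s_l)^4\le h^4.\tag{6}$$

Let $v_\sigma=s_{w_\sigma}^2+h^2$, $v=\sum_\sigma v_\sigma$ and $Q_w(\sigma)=v_\sigma/v$. With $u=\sqrt{P_\sigma}-s_{w_\sigma}$, we have $P_\sigma-v_\sigma=2s_{w_\sigma}u+u^2-h^2$. Cauchy–Schwarz gives
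$$\frac{(P_\sigma-v_\sigma)^2}{v_\sigma}\le4u^2+\frac{(u^2-h^2)^2}{h^2}=\frac{(u^2+h^2)^2}{h^2}\le\frac{2(u^4+h^4)}{h^2}.$$
Let $\Xi$ be the sum of the left side over $\sigma$. At $w=W$, inequality (6) gives $\mathbb E[\Xi\mid P]\le4Ch^2\le40C/N^2$. Finally,
$$D_2(P\|Q_w)=\ln\big(v(2+\Xi-v)\big)\le2\ln(1+\Xi/2)\le\Xi.\qquad∎$$

*Proof of Lemma D.2.* Let $U$ be uniform on $[0,1]$ and $\beta\sim\mathrm{Bin}(n,U)$. Then $\beta$ is uniform on $\{0,\dots,n\}$. For a polynomial $f$, put
$$\bar f(b)=\mathbb E[f(U)\mid\beta=b],\qquad(\mathcal Df)(p)=\mathbb E\,\bar f(\mathrm{Bin}(n,p)).$$
In $L^2[0,1]$ we have $\langle\mathcal Df_1,f_2\rangle=\mathbb E\,\bar f_1(\beta)\bar f_2(\beta)$, so $\mathcal D$ is self-adjoint.

For $f(p)=p^d$, the moments of the beta distribution give $\bar f(b)=\prod_{s=1}^d\frac{b+s}{n+1+s}$. For $d\le N$, it follows that $\mathcal Df$ has degree $d$ and leading coefficient
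$$\prod_{s=1}^d\frac{n+1-s}{n+1+s}.$$
These numbers are the eigenvalues of $\mathcal D$ on polynomials of degree at most $N$. Since $\ln\frac{1+y}{1-y}\le\frac83y$ on $[0,\frac12]$, each is at least $e^{-2N^2/n}$.

Set $f_l=\mathcal D^{-1}\phi_l$ and $\hat\phi_l=\bar f_l$. This estimator is unbiased by construction, and
$$\frac1{n+1}\sum_b\sum_l\hat\phi_l(b)^2=\sum_l\langle\mathcal D^{-1}\phi_l,\phi_l\rangle\le e^{2N^2/n}\int_0^1\sum_l\phi_l^2\le e^{2N^2/n}.\qquad∎$$

*Proof of Lemma D.3.* To sample from $M'$, toss a coin of bias $\lambda$ to choose between the uniform table and $M$. Conditioning on the coin turns $I(M')$ into $(1-\lambda)I(M)$. The change is at most the coin's entropy, which is at most $2\sqrt\lambda=2/N^2$.

For convexity, write $I=H(x'\mid w)-H(x'\mid w,x)$. If the $(w,x')$-marginal is fixed, the first term is constant. Conditional entropy is concave in the joint law, and $M\mapsto M'$ is affine. The other case is symmetric.

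Let $u=D/\lambda$. Then $|\psi'|\le\ln u\le\sqrt u$, and $\psi'$ is $u$-Lipschitz. Hence $\|\nabla J\|^2\le16Du$. The four summation maps in $J$ have squared operator norms $1,C^2,C,C$. So $\nabla J$ is Lipschitz with constant $(C+1)^2u\le Du$. Since $|\chi'|\le1$ and $\chi'$ is $1$-Lipschitz, $\nabla G=\chi'(J)\nabla J$ is Lipschitz with constant $17Du=17D^2N^4$. ∎

*Proof of Lemma D.4.* Let $\rho_t=(1-t)\rho+t\rho'$ have mean $M_t$. Draw $\xi\sim\rho$, $\xi'\sim\rho'$ and $\xi_2,\dots,\xi_m\sim\rho_t$ independently, and put $F=\frac1m\sum_{q\ge2}\xi_q$. By the product rule and symmetry,
$$\frac{d}{dt}\mathbb E_{\rho_t}G\Big(\frac1m\sum_q\xi_q\Big)=m\,\mathbb E\big[G(F+\xi'/m)-G(F+\xi/m)\big]=\mathbb E[\nabla G(\zeta)\cdot(\xi'-\xi)],$$
where $\zeta$ is uniform on the segment joining the two arguments. Also,
$$\frac d{dt}G(M_t)=\mathbb E[\nabla G(M_t)\cdot(\xi'-\xi)].$$
We have $\|\xi'-\xi\|\le2B$ and $\mathbb E\|\zeta-M_t\|\le B/\sqrt m+2B/m\le3B/\sqrt m$. The two derivatives thus differ by at most $6L_GB^2/\sqrt m$. Integrating in $t$ finishes the proof. ∎

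### D.2 Necessity

In this subsection $\{0,1,2\}\subseteq\Sigma$. The LLM answers $1$ with probability $p$ and $0$ otherwise.

*Proof of Theorem 4.4.* Fix an integer $1\le d\le k$. We need two laws of $p$ that the principal can hardly distinguish.

**Lemma D.5.** *There are probability measures $\rho_+,\rho_-$ with disjoint finite supports in $\{0\}\cup[\frac1{44kd},\frac1{11}]$, with $\rho_+(\{0\})\ge3/4$, that have the following property. The laws of $Z$ under $p\sim\rho_+$ and $p\sim\rho_-$ are within total variation distance $2^{-d}$, and are equal if $d=k$.*

**Construct the instances.** Let $L=\lceil31kd/r\rceil$ and $v(p)=(1-p)^{rL}$. At every nonzero support point, $v\le e^{-31/44}<\frac12$. Define
$$f_0(p)=\frac{2(1-v(p))\pm1}{4-2v(p)}\quad\text{on the support of }\rho_\pm,\qquad f_t(p)=1-(1-f_0(p))(1-p)^{rt}.$$
All these values lie in $[0,1]$, and $f_t(0)=\frac12$. Since $f_L=1-v+vf_0$,
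$$f_0-\tfrac12f_L=\pm\tfrac14\quad\text{on the support of }\rho_\pm.\tag{7}$$

For $0\le t\le L$, define a shared-LLM instance $\mathcal I_t$ in which $X_j$ is a fair bit.

* If $X_j=0$, then $p=0$ and $X_i=0$.
* If $X_j=1$, then $p\sim\frac12(\rho_++\rho_-)$ and $X_i\sim\mathrm{Ber}(f_t(p))$.

Put $Y=X_i+X_j$. Both high-effort signals are functions of $Y$, so the independence required by the model holds.

The pair $(1,0)$ never occurs, and $\Pr(X_i=1,p=0)\ge3/32$. By (2), $I^\downarrow\ge3/64$, so $\mathcal I_t\in\mathcal H$. Given $Z=0^k$, the two signals are positively correlated bits. Given any other possible $Z$, the signal $X_j$ is constant. Thus all the $\mathcal I_t$ have the same $T_\Delta$, and are scored by the same rule.

**Compare consecutive instances.** Let $s_t$ be the truthful expected score of agent $i$ in $\mathcal I_t$. Suppose she reports $1$ if $X_i$ or any of her $r$ LLM labels is $1$, and reports $0$ otherwise. With $j$ truthful, the principal's observations have exactly their truthful law in $\mathcal I_{t+1}$. Hence $s_{t+1}\le s_t+\varepsilon$, and
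$$s_L\le s_0+L\varepsilon.$$

**Return to the first instance.** In $\mathcal I_L$, let agent $i$ report truthfully with probability $\frac12$ and report $0$ otherwise. This replaces $f_L$ by $f_L/2$. Compare the result with truth-telling in $\mathcal I_0$.

By (7), the measure of $p$ on the event $\{\hat X_i=1,X_j=1\}$ changes by $(\rho_--\rho_+)/16$. It changes by the opposite amount on $\{\hat X_i=0,X_j=1\}$, and is unchanged elsewhere. By Lemma D.5, the observations on $m$ questions are within total variation distance $m2^{-d}$, and have the same law if $d=k$.

For $d=k$, this lazy strategy earns exactly $s_0$, so $\gamma\le L\varepsilon$. For scores in an interval of length $R$, we obtain $\gamma\le L\varepsilon+Rm2^{-d}$ for every $d$. If the stated $d$ is below $k$, the last term is at most $\gamma/2$. Both claims follow. ∎

*Proof of Lemma D.5.* Put $b=d/(11k)$ and $a=b/(4d^2)=1/(44kd)$. Let $T_d$ be the Chebyshev polynomial, and let $F(y)=T_d\big(\frac{b+a-2y}{b-a}\big)$. There are points $y_0<\dots<y_d$ in $[a,b]$ with $F(y_s)=(-1)^s$.

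Lagrange interpolation gives $f(0)=\sum_sc_sf(y_s)$ whenever $\deg f\le d$, where $c_s=\prod_{t\ne s}\frac{y_t}{y_t-y_s}$ has sign $(-1)^s$. Taking $f=1$ and $f=F$ gives $\sum_sc_s=1$ and
$$\sum_s|c_s|=F(0)=\cosh\Big(2d\operatorname{artanh}\frac1{2d}\Big)\le\cosh(\ln3)=\frac53.$$
So $c=\sum_{s\text{ even}}c_s\le4/3$. Define
$$\rho_-=\frac1c\sum_{s\text{ even}}c_s\delta_{y_s},\qquad\rho_+=\frac1c\Big(\delta_0+\sum_{s\text{ odd}}|c_s|\delta_{y_s}\Big).$$
These probability measures have the same moments up to order $d$, and $\rho_+(\{0\})\ge3/4$.

The probability of any event for $Z$ is a polynomial in $p$ of degree at most $k$. Its coefficients are dominated in absolute value by those of
$$\sum_{z\in\{0,1\}^k}p^{|z|}(1+p)^{k-|z|}=(1+2p)^k.$$
Its two expectations therefore differ by at most
$$\sum_{d<l\le k}\binom kl(2b)^l\le\sum_{l>d}(2e/11)^l\le2^{-d}.$$
The first sum is empty when $d=k$. ∎

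*Proof of Proposition 4.5.* Let $Y,U$ be independent fair bits, and let $p=\frac12+\frac{UY}{4\sqrt k}$. Set $X_j=Y$. Independently of everything else, let $X_i$ equal $Y$ or $2$, each with probability $\frac12$. Applying (2) at $p=\frac12$ gives $I^\downarrow\ge1/16$. For every possible $z$, the rule $T_\Delta$ rewards exactly $(0,0)$ and $(1,1)$.

Let agent $i$ report her first LLM label when $X_i=2$, and report truthfully otherwise. Her gain is
$$\mathbb E\,\mathrm{Cov}(p,Y\mid Z)=\frac1{4\sqrt k}\,\mathbb E\big[\Pr(UY=1\mid Z)\Pr(Y=0\mid Z)\big].$$
Let $F_0,F_1$ be the laws of $Z$ given $UY=0$ and $UY=1$. The last expectation equals
$$\frac18\sum_z\frac{F_0(z)F_1(z)}{\frac34F_0(z)+\frac14F_1(z)}\ge\frac18\big(1-\mathrm{TV}(F_0,F_1)\big).$$
Since $\mathrm{KL}(F_1\|F_0)\le\frac14$, Pinsker's inequality shows that this is at least $1/16$. ∎

### D.3 Exact Information Monotonicity

*Proof of Proposition 4.6.* Let $\mathcal B$ consist of the deterministic strategies that are not relabelings, together with the even mixtures of two distinct relabelings. This set is finite.

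**Each strategy in $\mathcal B$ loses information.** Given $P$, the strategies act as independent channels on $X_i$ and $X_j$. If $\theta_i\in\mathcal B$, its channel is not a permutation matrix, because $P$ has full support. Hence some output can arise from two different inputs.

With positive probability over $P$, any two inputs have positive probability and induce different conditional laws of $X_j$. Thus $I(X_i;X_j\mid\hat X_i,P)>0$, and
$$I(\hat X_i;\hat X_j\mid P)\le I(\hat X_i;X_j\mid P)<I(X_i;X_j\mid P).$$
The same argument applies to $j$.

**The loss persists for large $N$.** Fix a profile, and let $V$ be either report or the pair of reports. Data processing gives $H(V\mid W)\ge H(V\mid P)$.

For $\eta>0$, choose a strictly positive kernel $f(\cdot\mid P)$, continuous in $P$, with
$$\mathbb E[-\ln f(V\mid P)]\le H(V\mid P)+\eta.$$
Such a kernel is obtained by mixing the true conditional law with a little uniform noise and approximating it in $L^1$ by continuous kernels with the same positive lower bound. Lemma D.1 and Pinsker's inequality give $Q_W\to P$ in probability as $N\to\infty$. Therefore
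$$H(V\mid W)\le\mathbb E[-\ln f(V\mid Q_W)]\longrightarrow\mathbb E[-\ln f(V\mid P)].$$
It follows that $H(V\mid W)\to H(V\mid P)$. By Lemma D.3, $g(\theta)\to I(\hat X_i;\hat X_j\mid P)$.

There are finitely many profiles with one strategy in $\mathcal B$ and the other in $\mathcal B$ or a relabeling. We can thus choose $c>0$ and $N_0>c^{-1/2}$ so that all of them satisfy $g(\theta)\le g(\tau,\tau)-c$ for $N\ge N_0$.

**Extend to all strategies.** Write each agent's strategy as a mixture of deterministic ones, and repeatedly pair off equal weights on distinct relabelings. This leaves weight $\alpha_i$ on one relabeling, with the rest on $\mathcal B$. The same holds for $j$.

By the symmetry of $G$, a pair of relabelings has the same $S$ and $g$ as truth-telling. Separate convexity and (3) give
$$S(\theta)\le S(\tau,\tau)-(1-\alpha_i\alpha_j)(c-N^{-2}).$$
So the score falls strictly unless both strategies are relabelings. No lazy or no-effort strategy is a relabeling. ∎

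### D.4 A Single Label

*Proof of Theorem 4.7.* **Upper bound.** For $a=i,j$, let
$$\eta_a=\tfrac12I_{\rm TVD}(Z_a;Y\mid Z)\le\tfrac12C^2\epsilon_a,\qquad\eta=\tfrac12I_{\rm TVD}(Z_i;Z_j\mid Y,Z)\le\tfrac12C^2\epsilon.$$
Replace $Z_i$ by a fresh draw from $\mathcal L(Z_i\mid Z)$. By the triangle inequality, this moves $\mathcal L(Y,Z,Z_i,Z_j)$ by at most $\eta+\eta_i$ in total variation. Replacing $Z_j$ in the same way costs a further $\eta_j$. The bounds persist when $(X_i,X_j)$ is included, since this pair is generated from $Y$.

Under any profile, the two replacements change the bonus by at most $\eta+\eta_i+\eta_j$. The penalty depends only on the separate laws of $(X_i,Z_i)$ and $(X_j,Z_j)$ given $Z$, so it changes by at most $\eta_i+\eta_j$.

After the replacements, the cheap signals are private randomness given $Z$. The score then has the form $\mathbb E\sum_{x,x'}\Delta_{x,x',Z}\,t(x,x',Z)$ with $0\le t\le1$, which is at most $\frac12I_{\rm TVD}$. The error is therefore at most $\eta+2\eta_i+2\eta_j\le\bar\epsilon$.

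If $i$ uses a no-effort strategy, replace only $Z_i$. This preserves the penalty and makes the score zero. Her original score was thus at most $\eta+\eta_i\le\bar\epsilon/2$. The same bound holds when $j$ uses a no-effort strategy. By bilinearity,
$$S_i(\tau,\tau)-S_i(\nu_i,\nu_j)\ge\tfrac12(1-\alpha_i\alpha_j)(I_{\rm TVD}-\bar\epsilon),$$
which proves part 1.

**Lower bound.** Assume $\bar\epsilon>0$, and let $\varepsilon$ be the worst-case error. Put
$$c=\lfloor C/2\rfloor,\qquad\delta=\min\{1,c^2\max(\epsilon,\epsilon_i,\epsilon_j)\}\ge\min\{1,\bar\epsilon/27\},\qquad L=\lceil1/\delta\rceil.$$
Every number in $[\frac12,1]$ equals $(1-\delta')^L$ for some $\delta'\in[0,\delta]$.

Fix disjoint sets $\Sigma_0,\Sigma_1$ of $c$ labels each. In all the instances below, $Z$ is constant and $X_i,X_j$ are positively correlated bits. They therefore share one $T_\Delta$, and satisfy $I_{\rm TVD}=4\,\mathrm{Cov}(X_i,X_j)$.

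*Suppose $\epsilon_i$ is largest.* The case of $\epsilon_j$ is symmetric. Let $X_j$ be a fair bit, let $Y$ be uniform on $\Sigma_{X_j}$, and let $Z_j$ be constant. Using independent coins, put
$$X_i=X_j\cdot\mathrm{Ber}(a),\qquad U=X_j\cdot\mathrm{Ber}(\delta'),$$
and let $Z_i$ be uniform on $\Sigma_U$. The only nonzero differences in (A) have size $\delta'/(4c^2)\le\epsilon_i$, and $I_{\rm TVD}=a$.

Reporting $\max(X_i,U)$ imitates truth-telling with $1-a$ multiplied by $1-\delta'$. So $L$ deviations lead from $a=\frac13$ to $a=\frac23$. At $a=\frac23$, reporting $0$ on half of the questions imitates $a=\frac13$. As in Theorem 4.4, we conclude that $\gamma\le L\varepsilon$.

*Suppose $\epsilon$ is largest.* Let $(X_i,X_j)$ have law $\Pi$, and put $Y=X_j$. Draw $U\sim\mathrm{Ber}(\delta')$ independently. Given $U$, let $Z_i,Z_j$ be independent and uniform on $\Sigma_U$. The only nonzero differences in (A) have size $\delta'(1-\delta')/c^2\le\epsilon$.

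Suppose both agents report a fixed bit $b$ when $U=1$, and are truthful otherwise. They then imitate the law $(1-\delta')\Pi+\delta'\mathbf 1_{bb}$, where $\mathbf 1_{bb}$ is the point mass at $(b,b)$.

Start with the law $\Pi_0$ of two fair bits with correlation $\frac13$. Then $L$ deviations with $b=1$ lead to $\frac23\Pi_0+\frac13\mathbf 1_{11}$. Another $L$ with $b=0$ lead to
$$\tfrac12\Pi_0+\tfrac14\mathbf 1_{11}+\tfrac14\mathbf 1_{00},$$
the law of two fair bits with correlation $\frac23$. Every law along the way is $u\Pi_0$ plus a nonnegative diagonal matrix, with $u\ge\frac12$. Its covariance, which equals its determinant, is at least $u^2/12$. Hence $I_{\rm TVD}\ge1/12$ throughout.

In the last instance, an agent who reports a fair coin on half of the questions imitates $\Pi_0$. So $\gamma\le2L\varepsilon$.

In every case $\gamma\le2L\varepsilon\le4\varepsilon/\delta$, which proves part 2. ∎
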